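\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Every monotone metric on sets embeds into $L^1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Metric, Jaccard distance, embedding, locality-sensitive hashing, normalization, ontology}

\begin{abstract}
Many distances between sets are formulas in the three numbers $|A-B|$, $|B-A|$, and $|A\cap B|$. We prove that every such formula that satisfies the triangle inequality and is monotone on nested sets embeds into $L^1$ with distortion bounded by a universal constant. Without monotonicity, the worst distortion over a universe of $k$ elements is of order $\log k$, whereas Bourgain's theorem gives order $k$. The constant bound extends to integrable functions, to ontological annotations, and to rotation-invariant metrics on vectors. It follows that Charikar's necessary condition for locality-sensitive hashing, the triangle inequality, is also sufficient for monotone distances on sets, up to a constant factor in the distance. We further classify the metrics on sets up to a constant factor, and show that the metrics $d^p$ and $d_N^p$ of Yang et al.\ embed isometrically only for $p=1$ and $p=\infty$. The main tool is an embedding theorem for warped products of a tree with an $L^1$ metric, proved with an order-preserving random motion on the tree.
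\end{abstract}

\maketitle

\section{Introduction}
Documents, chemical fingerprints, and ontological annotations are commonly represented as sets and compared by counting the elements they do and do not share. Dozens of such coefficients are in use \cite{GL}. Yang et al.\ \cite{Yang} unified several of them in the two families
\begin{equation}\label{eq:yang}
d^p(A,B)=\big(|A-B|^p+|B-A|^p\big)^{1/p},\qquad d_N^p(A,B)=\frac{d^p(A,B)}{|A\cup B|},
\end{equation}
where $1\le p\le\infty$ and $0/0=0$. They proved that these are metrics and carried them over to vectors, functions, and ontologies. They insisted on the triangle inequality because of what it is expected to bring, including indexing and embedding guarantees.

In general the triangle inequality brings rather little in high dimension. Hashing, sketching, and kernel methods for the Hamming and Jaccard distances rest on a stronger property, namely that these distances embed into $L^1$ \cite{Charikar,DL}. For an arbitrary metric on the subsets of a $k$-element vocabulary, the best possible distortion of such an embedding is of order $k$ \cite{Bourgain,LLR}. Good embeddings have therefore been found one formula, or one family of formulas, at a time.

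We show that for distances built from counts the expectation is nevertheless correct. The triangle inequality, together with monotonicity on nested sets, forces an embedding into $L^1$ whose distortion depends neither on the formula nor on the dimension or the number of data points.

Section \ref{sec:motivation} illustrates the question and lists the results. Section \ref{sec:framework} states the embedding theorems, Section \ref{sec:hashing} relates them to hashing and kernels, and Section \ref{sec:ontology} applies them to ontologies. Earlier work is discussed in Section \ref{sec:related}, and Section \ref{sec:conclusions} concludes. The proofs are collected in the Appendix.

\section{Motivation and contributions}\label{sec:motivation}

\subsection{A motivating example.}
Suppose that a distance is tuned to an application by combining existing ones, say
\[
d(A,B)=\max_{1\le i\le n}\omega_i\big(d_i(A,B)\big),
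\]
where each $d_i$ is taken from Eq.~\ref{eq:yang} or from any other list of count-based metrics, and each $\omega_i$ is concave and nondecreasing with $\omega_i(0)=0$. Then $d$ is again a metric. Can it still be embedded and hashed?

There is reason for doubt. Every finite metric is a maximum of one-dimensional ones, so taking maxima can destroy embeddability completely. Our main theorem shows that this cannot happen here, for any $n$ and any $\omega_i$, provided the $d_i$ are monotone on nested sets. The same is true of a metric that is learned from data as a table of values indexed by the three counts.

\subsection{Contributions.} We obtain the following results.
\begin{quote}
($i$) Every monotone metric on sets embeds into $L^1$ with universally bounded distortion. Without monotonicity, we find the exact order of the worst distortion.

\vspace{2mm}
\noindent ($ii$) We describe all metrics on sets from an infinite universe, up to a constant factor.

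\vspace{2mm}
\noindent ($iii$) We extend the embedding to rotation-invariant metrics on vectors and to semantic distances on ontologies. We also show that a monotone normalization of any metric increases its distortion by at most a constant factor.

\vspace{2mm}
\noindent ($iv$) We characterize the monotone dissimilarities on sets that a hashing scheme can reproduce within a constant factor.

\vspace{2mm}
\noindent ($v$) We determine which metrics in Eq.~\ref{eq:yang} have exact embeddings, kernels, and hashing schemes.
\end{quote}

\section{Theoretical Framework}\label{sec:framework}

\subsection{Background}
We allow a metric to vanish on distinct points. The letter $C$ denotes a universal constant whose value may change between occurrences, and the constants in $O(\cdot)$ are universal as well.

An \emph{$L^1$ metric} on a finite set has the form $D(x,y)=\E|G(x)-G(y)|$ for integrable random variables $G(x)$. The \emph{distortion} $c_1(d)$ of a metric $d$ is the least $L\ge1$ such that every finite subset of the space carries an $L^1$ metric $D$ with
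\[
d/L\le D\le d .
\]
The finite subset may consist of all subsets of a vocabulary, in which case the embedding does not depend on the data.

A finite metric $\delta$ has \emph{stretch} $\tau\ge 1$ if its points can be mapped to vertices of a random weighted tree $T$ so that $d_T\ge\delta$ always and $\E\,d_T\le\tau\delta$, where $d_T$ is the path distance. A metric $\delta$ on a totally ordered set is \emph{monotone} if
\[
\max\{\delta(a,b),\delta(b,c)\}\le\delta(a,c)\qquad\text{whenever } a\le b\le c .
\]

\subsection{Metrics on sets}
Let the universe $\Omega$ be a finite set or $\mathbb N$, with $|\cdot|$ denoting cardinality, or let it be $\R$, with $|\cdot|$ denoting Lebesgue measure. Fix a collection $\Gamma$ of admissible finite sizes. Usually all sizes are admissible, but one may wish to exclude the empty set, for example. A \emph{set metric} is a metric on $\{A\subseteq\Omega:|A|\in\Gamma\}$ of the form
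\begin{equation}\label{eq:setmetric}
d(A,B)=\Phi\big(|A-B|,\,|B-A|,\,|A\cap B|\big).
\end{equation}
No continuity or homogeneity of $\Phi$ is assumed. When $|\Omega|=k$ and all sizes are admissible, the set metrics are exactly the metrics on $\{0,1\}^k$ that are invariant under permutations of the coordinates. In particular, coefficients that also count joint absences are included.

Two sets are \emph{nested} if one contains the other. The \emph{size metric} $\delta(a,b)$ is the distance between nested sets of sizes $a$ and $b$. We call $d$ \emph{monotone} if its size metric is monotone; that is, if
\[
A\subseteq B\subseteq B'\quad\Longrightarrow\quad \max\{d(A,B),\,d(B,B')\}\le d(A,B').
\]
This condition says nothing about pairs that are not nested. It holds for $d^p$ and $d_N^p$, whose size metrics are $b-a$ and $1-a/b$ for $a<b$.

\subsubsection{Embedding theorems}
The following is our main result.

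\begin{thm}\label{thm:main}
Every monotone set metric $d$ satisfies $c_1(d)\le C$.
\end{thm}

If monotonicity is dropped, the distortion is controlled by the number of sizes, however many sets there are.

\begin{thm}\label{thm:log}
Every set metric with $k\ge2$ admissible sizes satisfies $c_1(d)\le C\log k$. The largest distortion of a permutation-invariant metric on $\{0,1\}^k$ is of order $\log k$.
\end{thm}

\subsubsection{Classification of set metrics}
A \emph{profile} $(\delta,\psi)$ on a set $\Gamma$ consists of a metric $\delta$ on $\Gamma$ and bounded, nondecreasing, subadditive functions $\psi_a:[0,\infty)\to[0,\infty)$, one for each $a\in\Gamma$, such that
\[
\psi_a(0)=0\qquad\text{and}\qquad|\psi_a(t)-\psi_b(t)|\le2\delta(a,b)\quad\text{for all } a,b,t .
\]
A profile on the admissible sizes determines the expression
\[
e(A,B)=\delta(|A|,|B|)+\psi_{|A|}\big(|A\triangle B|\big),
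\]
where $A\triangle B$ is the symmetric difference.

\begin{thm}\label{thm:class}
Let $\Omega$ be infinite. The size metric of every set metric $d$ is part of a profile for which $d\le e\le13d$. Conversely, for every profile there is a set metric $d$ with $e/3\le d\le3e$.
\end{thm}

A set metric is thus a transform of the Hamming distance, except that the transform may change with the size of the sets. In geometric terms it is a warped product over the space of sizes. The next theorem embeds such products and is the source of all our upper bounds on distortion.

\begin{thm}\label{thm:warp}
Let $(\delta,\psi)$ be a profile on a finite set $\Gamma$, where $\delta$ has stretch $\tau$, and let $\rho$ be an $L^1$ metric on a finite set $X$. Put
\[
e\big((a,x),(b,y)\big)=\delta(a,b)+\psi_a(\rho(x,y)).
\]
Then there is an $L^1$ metric $D$ on $\Gamma\times X$ such that $e/60\le D\le6\tau e$.
\end{thm}

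\subsubsection{Geometric interpretation of the embedding}
One might try to embed each scale of $\psi_a$ separately and concatenate the results. A change of size from $a$ to $b$ may then be charged once per scale, and the number of scales is unbounded. We let all scales act on the same coordinate instead.

The pair $(a,x)$ becomes a particle that starts at the point $a$ of a tree and is pushed toward the root by random amounts, from fine scales to coarse ones. The pushes depend on hashed versions of $x$, and the coordinate is the final height of the particle. Two particles with the same $x$ never overtake each other, so their expected separation does not grow, however many scales there are. Two particles with different $x$ gain expected separation only when they meet. The hashing rates are chosen so that these gains add up to about $\psi_a(\rho(x,y))$.

\subsection{Metrics on vector spaces}
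The same method applies when permutations are replaced by rotations.

\begin{thm}\label{thm:vector}
Let $V$ be a real inner product space of dimension at least $3$, and let $\Gamma\subseteq[0,\infty)$. Let $d$ be a metric on $\{\mathbf x\in V:\|\mathbf x\|\in\Gamma\}$ that depends only on $\|\mathbf x\|$, $\|\mathbf y\|$, and $\langle\mathbf x,\mathbf y\rangle$. If $d$ is monotone along a ray from the origin, then $c_1(d)\le C$.
\end{thm}

Examples are the normalized Euclidean metric $\|\mathbf x-\mathbf y\|/(\|\mathbf x\|+\|\mathbf y\|)$ and the geodesic distance of every rotationally symmetric Riemannian metric on $\R^k$, $k\ge3$, whatever its curvature.

\subsection{Normalized metrics on functions and general spaces}
Let $\Phi$ define a set metric on $\Omega=\R$, and let $(X,\rho)$ be any metric space with a base point $o$. For points $x,y$ with $a=\rho(x,o)\in\Gamma$, $b=\rho(y,o)\in\Gamma$, and $h=\rho(x,y)$, define
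\[
\rho_\Phi(x,y)=\Phi\Big(\frac{h+a-b}{2},\ \frac{h+b-a}{2},\ \frac{a+b-h}{2}\Big).
\]

\begin{thm}\label{thm:normal}
The function $\rho_\Phi$ is a metric. If the set metric is monotone, then $c_1(\rho_\Phi)\le C\,c_1(\rho)$.
\end{thm}

For nonnegative integrable functions with the $L^1$ distance and $o=0$, the three arguments of $\Phi$ are $\int(f-g)^+$, $\int(f-g)^-$, and $\int\min(f,g)$. This is the passage from sets to functions made in \cite{Yang}, and here $c_1(\rho)=1$. One may equally take $\rho$ to be a Minkowski, edit, or transportation distance.

\section{Connections with hashing and kernels}\label{sec:hashing}

\subsection{Approximate hashing}
A \emph{hashing scheme} is a random function $g$ on the objects being compared. The standard passage from $L^1$ metrics to hashing gives the following consequence of Theorem \ref{thm:main}.

\begin{prop}\label{prop:hash}
Let $d$ be a monotone set metric and let $r>0$. On every finite family of sets there are a metric $D$ with $d/C\le D\le d$ and a hashing scheme $g$ such that
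\[
P\big(g(A)=g(B)\big)=\exp(-D(A,B)/r).
\]
In particular, $\exp(-D/r)$ is a positive semidefinite kernel.
\end{prop}

Pairs at distance at most $r$ collide with probability at least $\exp(-1)$, and pairs at distance at least $cr$ collide with probability at most $\exp(-c/C)$. The scheme is therefore locality-sensitive in the sense of \cite{IM}, with exponent at most $C/c$.

Charikar \cite{Charikar} observed that $P(g(A)\ne g(B))$ always satisfies the triangle inequality. We prove that, up to constants, this is the only obstruction. Let $\Omega$ be infinite, and let $\Delta$ be a symmetric function of the form in Eq.~\ref{eq:setmetric}, with values in $[0,1]$ and $\Delta(A,A)=0$, that is monotone on nested sets. It need not be a metric. Let $\kappa\in[1,\infty]$ be the least constant such that
\[
\Delta(A_0,A_n)\le\kappa\sum_{i=1}^n\Delta(A_{i-1},A_i)\qquad\text{for all } n \text{ and all } A_0,\dots,A_n .
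\]
Let $\gamma\in[1,\infty]$ be the least constant such that every finite family of sets has a hashing scheme with $\Delta(A,B)/\gamma\le P(g(A)\ne g(B))\le\Delta(A,B)$.

\begin{thm}\label{thm:charikar}
It holds that $\kappa\le\gamma\le C\kappa^2$.
\end{thm}

\subsection{Exact embeddings and kernels}
Some distortion is unavoidable in Theorem \ref{thm:main}. This is so already for $d_N^2$, the metric that did best on text data in \cite{Yang}.

\begin{thm}\label{thm:exact}
On the finite subsets of $\mathbb N$, each of the following holds if and only if $p\in\{1,\infty\}$:
\begin{enumerate}
\item $c_1(d^p)=1$;
\item $c_1(d_N^p)=1$;
\item $1-d_N^p$ is a positive semidefinite kernel;
\item $1-d_N^p$ is the collision probability of a hashing scheme.
\end{enumerate}
\end{thm}

The scheme for $p=\infty$ combines one bit of a minwise hash with a random rounding of $\log|A|$.

\section{Application to ontologies}\label{sec:ontology}
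In the model of \cite{CR,Yang}, an annotation is a set of vertices of a finite directed acyclic graph that is closed under taking ancestors. Each vertex $v$ has a finite weight $ia(v)\ge0$, its information accretion. Write $i(W)=\sum_{v\in W}ia(v)$. For a true annotation $F$ and a prediction $G$, the quantities $i(F-G)$, $i(G-F)$, and $i(F\cap G)$ measure the information that is missed, wrongly asserted, and recovered.

\begin{thm}\label{thm:ontology}
Let $\Phi$ define a monotone set metric on $\Omega=\R$ with all sizes admissible. Then
\[
d(F,G)=\Phi\big(i(F-G),\,i(G-F),\,i(F\cap G)\big)
\]
is a metric on annotations, and $c_1(d)\le C$.
\end{thm}

The bound is independent of the ontology and of the distribution that determines the weights. Both semantic distances of \cite{Yang} are special cases.

\section{Related Work}\label{sec:related}

\subsection{Coefficients on sets}
Gower and Legendre \cite{GL} examined metric and Euclidean properties of a list of coefficients, and Kjos-Hanssen \cite{KH} identified the metrics in a two-parameter Tversky family. Broder \cite{Broder} and Charikar \cite{Charikar} gave exact hashing schemes for the Jaccard and angular similarities. Chierichetti and Kumar \cite{CK} characterized the functions of one variable that preserve hashability. Chierichetti et al.\ \cite{CKPT} computed how well several individual coefficients can be hashed. Their error is relative to the similarity, while ours is relative to the distance, and neither guarantee implies the other. Christiani and Pagh \cite{CP} note that search problems for different coefficients are interchangeable once the sizes of the sets are fixed. An embedding must in addition handle all sizes and all scales at once.

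\subsection{Embeddings into $L^1$}
We are not aware of an earlier bound for general set metrics beyond that of Bourgain \cite{Bourgain}. The closest results are those of Mendel and Naor \cite{MN}, who showed that concave transforms of $L^1$, and the Euclidean cone over $L^1$, embed into $L^1$ with constant distortion. Up to constants, these are the cases of Theorem \ref{thm:warp} in which $\psi_a$ does not depend on $a$, or equals $a\min(t,1)$. Bryant and Tupper \cite{BT} obtained constant distortion for diversities that depend only on cardinality. Constant bounds are also known for series-parallel graphs \cite{GNRS} and for spaces of Lipschitz dimension one \cite{ChK}, a class that contains monotone arcs \cite{Freeman}. They have recently been announced for planar graphs and graphs of bounded treewidth \cite{OAI}. These classes are low-dimensional, whereas set metrics include Hamming cubes of every dimension.

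Several ingredients of our proof are borrowed. Moving one family of cuts through successive scales is an idea from \cite{GNRS,ChK}. The random parities are those of \cite{KOR}, and the description of a concave function through its slopes comes from interpolation theory \cite{BK}. The gluing step in Lemma \ref{lem:chain} adapts arguments from \cite{LN,LS}.

\section{Conclusions}\label{sec:conclusions}
For distances built from counts, the triangle inequality and monotonicity on nested sets already guarantee an embedding into $L^1$, and with it hashing schemes and kernels, up to a universal factor. The constant produced by our proof is large, and we have not tried to optimize it. Its best value, which exceeds $1$ by Theorem \ref{thm:exact}, remains open.

\newpage
\begin{center}
\textbf{\Large Appendix}
\end{center}

\section{Lemmas and Proofs}

We use the following published facts.
\begin{enumerate}
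\item[(F1)] The $L^1$ metrics on a finite set are exactly the sums $\sum_S w_S|\mathbf 1_S(x)-\mathbf 1_S(y)|$ with $w_S\ge0$, so they form a closed convex cone. This cone contains all tree metrics, and on at most four points it contains all metrics. Each $L^1$ metric is a squared Euclidean distance \cite{DL}.
\item[(F2)] The path metric of a connected weighted outerplanar graph has stretch $C$ \cite{GNRS}.
\item[(F3)] Every metric on $k\ge2$ points has stretch $C\log k$ \cite{FRT}.
\item[(F4)] For every $k\ge2$, some metric on $k$ points has distortion at least $(\log k)/C$ \cite{LLR}.
\end{enumerate}
We also note that the functions in a profile, being nondecreasing and subadditive, satisfy
\begin{equation}\label{eq:growth}
\psi_a(t)\le\lceil t/h\rceil\,\psi_a(h)\le(1+t/h)\,\psi_a(h)\qquad(t\ge0,\ h>0).
\end{equation}

\begin{lem}\label{lem:tree}
Let $(\delta,\psi)$ be a profile on a finite set $\Gamma$, and let $\rho$ be an $L^1$ metric on a finite set $X$. Suppose that $\Gamma$ is mapped into a finite weighted tree $T$ with $d_T\ge2\delta$. Then there are bounded random variables $G(a,x)$ such that
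\begin{gather}
\E|G(a,x)-G(b,x)|\le d_T(a,b),\label{eq:base}\\
\tfrac1{60}\,\psi_a(\rho(x,y))\le\E|G(a,x)-G(a,y)|\le4\,\psi_a(\rho(x,y))\label{eq:fiber}
\end{gather}
for all $a,b\in\Gamma$ and $x,y\in X$.
\end{lem}

\begin{proof}
\emph{Step 1: random bits.} Write $\rho$ as in (F1). Given $\nu\ge0$, take independent Poisson variables $N_S$ with means $\nu w_S/2$ and an independent fair bit $\xi$. Let $\beta(x)=\xi+\sum_SN_S\mathbf 1_S(x)$ modulo $2$. Every $\beta(x)\in\{0,1\}$ is a fair bit. Moreover, $\beta(x)\ne\beta(y)$ exactly when a Poisson variable of mean $\nu\rho(x,y)/2$ is odd, so
\[
P\big(\beta(x)\ne\beta(y)\big)=\tfrac12\big(1-\exp(-\nu\rho(x,y))\big).
\]
We call $\beta$ a \emph{bit function of rate $\nu$}.

\emph{Step 2: the rates.} Regard the edges of $T$ as segments and attach an infinite ray to one vertex. From each point there is a unique path to infinity, and we call its direction \emph{upward}. Fix a height function that increases at unit speed along upward paths. For $a\in\Gamma$ and $\lambda>0$ put
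\[
\sigma_a(\lambda)=\sup_{t\ge0}\big(\psi_a(t)-\lambda t\big).
\]
Then $0\le\sigma_a\le\sup\psi_a$ and $|\sigma_a-\sigma_b|\le2\delta(a,b)\le d_T(a,b)$. Hence the formula
\[
\sigma_v(\lambda)=\min_{b\in\Gamma}\big(\sigma_b(\lambda)+d_T(b,v)\big)
\]
extends $\sigma$ to all points $v$ of the tree and is $1$-Lipschitz in $v$. Choose $\Lambda$ larger than each of the finitely many ratios $\psi_a(h)/h$, where $a\in\Gamma$ and $h$ is a positive value of $\rho$. For $j\in\Z$, let $\mu_j(v)$ be the Lebesgue measure of
\[
\big\{\lambda\in(0,\Lambda):\ 4\cdot2^j<\sigma_v(\lambda)\le17\cdot2^j\big\}.
\]
If $d_T(a,v)\le3\cdot2^j$, the Lipschitz property gives
\begin{equation}\label{eq:window}
\big|\{\lambda:7\cdot2^j<\sigma_a(\lambda)\le14\cdot2^j\}\big|\ \le\ \mu_j(v)\ \le\ \big|\{\lambda:2^j<\sigma_a(\lambda)\le20\cdot2^j\}\big|,
\end{equation}
where $\lambda$ ranges over $(0,\Lambda)$.

\emph{Step 3: the motion.} Choose a finite interval $J$ of integers that contains every $j$ with
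\[
\tfrac3{56}\psi_a(h)<2^j<\sup\psi_a
\]
for some $a\in\Gamma$ and some value $h$ of $\rho$ with $\psi_a(h)>0$. Independently for each $j\in J$, draw $\theta_j$ uniformly from $[0,2^j)$. The points whose height lies in $\theta_j+2^j\Z$ are the \emph{checkpoints} of level $j$. Given $\theta_j$, give each checkpoint $v$ an independent bit function $\beta_{j,v}$ of rate $\mu_j(v)/2^j$.

A particle with label $x\in X$ goes through the levels $j\in J$ in increasing order. At level $j$ it makes two moves:
\begin{enumerate}
\item[a.] it moves up to the first checkpoint $v$ of level $j$ at or above its position;
\item[b.] it moves up by the further distance $2^j\beta_{j,v}(x)$.
\end{enumerate}
Let $G(u,x)$ be the final height of the particle that starts at $u$ with label $x$. Given the past, each of the two moves has mean length $2^{j-1}$, whatever the position and the label. A particle travels less than $2\cdot2^i$ at level $i$. The checkpoint it uses at level $j$ is therefore within $3\cdot2^j$ of its starting point.

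\emph{Step 4: equal labels.} Let $u'$ lie above $u$, and start particles with the same label at $u$ and $u'$. Both stay on the upward path from $u$. Move (a) weakly preserves their order. After it they either coincide, and then read the same bit, or they are at least $2^j$ apart. So move (b) weakly preserves their order too. Since their mean displacements agree,
\[
\E|G(u',x)-G(u,x)|=\E\big(G(u',x)-G(u,x)\big)=d_T(u,u').
\]
Taking for $u'$ the point at which the upward paths from $a$ and $b$ merge, we obtain Eq.~\ref{eq:base}.

\emph{Step 5: equal starting points.} Now start particles with labels $x$ and $y$ at $a\in\Gamma$, and let $h=\rho(x,y)$. Let $m_j$ be their expected distance after level $j$, with the value $0$ before the first level. Let $m=\E|G(a,x)-G(a,y)|$ be the final value.

Move (a) preserves order and has the same mean for both particles, so it leaves the expected distance equal to $m_{j-1}$. After this move the distance is a multiple of $2^j$. Hence the event $M_j$ that the particles are now at the same checkpoint $v$ satisfies
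\begin{equation}\label{eq:meet}
P(M_j)\ge1-m_{j-1}/2^j .
\end{equation}
Outside $M_j$, move (b) cannot reverse their order, and so leaves the conditional mean of their distance unchanged. On $M_j$ it separates them by $2^j$ exactly when $\beta_{j,v}(x)\ne\beta_{j,v}(y)$. Therefore
\begin{equation}\label{eq:gain}
m_j-m_{j-1}=\E\Big[\mathbf 1_{M_j}\,2^{j-1}\big(1-\exp(-\mu_j(v)h/2^j)\big)\Big].
\end{equation}
In particular $m_j$ is nondecreasing. By Step 3, Eq.~\ref{eq:window} applies to the checkpoint $v$ in this formula. If $h=0$ then $m=0$ and Eq.~\ref{eq:fiber} holds. Assume $h>0$, and put $\Psi=\psi_a(h)$.

\emph{Step 6: the upper bound.} The levels with $2^j<\Psi$ contribute at most $\sum_{2^j<\Psi}2^{j-1}\le\Psi$ to $m$. Any other level contributes at most $h/2$ times the right-hand side of Eq.~\ref{eq:window}. By Eq.~\ref{eq:growth}, $\sigma_a(\lambda)\le\Psi$ whenever $\lambda\ge\Psi/h$. Thus only numbers $\lambda<\Psi/h$ are counted at levels with $2^j\ge\Psi$. Each is counted for at most five values of $j$, because $20<2^5$. It follows that
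\[
m\le\Psi+\frac h2\cdot5\cdot\frac\Psi h\le4\Psi .
\]

\emph{Step 7: the lower bound.} Put $r=3\Psi/56$. We may assume that $\Psi>0$ and $m<r$. If $0<\lambda<\Psi/(4h)$, then
\[
\sigma_a(\lambda)\ge\Psi-\lambda h>3\Psi/4=14r .
\]
Assign this $\lambda$ to the unique $j$ with $7\cdot2^j<\sigma_a(\lambda)\le14\cdot2^j$. This $j$ satisfies $2^j>r$ and belongs to $J$. Let $\ell_j$ be the measure of the set of $\lambda$ assigned to $j$. Then $\sum_j\ell_jh=\Psi/4=14r/3$, and $\mu_j(v)\ge\ell_j$ by Eq.~\ref{eq:window}.

For fixed $u\ge0$, the function $s\mapsto s(1-\exp(-u/s))$ is nondecreasing. Hence Eqs.~\ref{eq:meet} and \ref{eq:gain} give, for every $j$ with $\ell_j>0$,
\[
m_j-m_{j-1}\ge\Big(1-\frac mr\Big)\,\frac r2\,\big(1-\exp(-\ell_jh/r)\big).
\]
We sum over $j$ and use the subadditivity of $u\mapsto1-\exp(-u)$ to obtain
\[
m\ge\tfrac12(r-m)\big(1-\exp(-14/3)\big)\ge0.49\,(r-m).
\]
Thus $m\ge\frac{49}{149}\cdot\frac3{56}\Psi\ge\Psi/60$.
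\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:warp}]
After doubling all edge lengths we have a random tree with $d_T\ge2\delta$ and $\E\,d_T\le2\tau\delta$. By Carath\'eodory's theorem we may assume that it takes finitely many values. For each value $T$, apply Lemma \ref{lem:tree} and put
\[
D_T\big((a,x),(b,y)\big)=\E|G(a,x)-G(b,y)|+2d_T(a,b).
\]
This is an $L^1$ metric by (F1). Passing through the point $(a,y)$, Eqs.~\ref{eq:base} and \ref{eq:fiber} yield
\[
\tfrac1{60}\psi_a(\rho(x,y))+d_T(a,b)\le D_T\le4\psi_a(\rho(x,y))+3d_T(a,b).
\]
The average $D$ of $D_T$ over $T$ satisfies $e/60\le D\le6\tau e$.
\end{proof}

\begin{lem}\label{lem:chain}
Every finite monotone metric has stretch $C$. So does every finite metric space that is the union of two subspaces, each monotone for some total order.
\end{lem}

\begin{proof}
Denote the metric by $\delta$. Identifying points at distance zero preserves monotonicity, so we assume that there are no such pairs.

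\emph{One subspace.} Let $Y$ be monotone. Choose $j_0$ so that all nonzero distances are at least $2^{j_0}$, and put $N_j=Y$ for $j\le j_0$. To form $N_{j+1}$, scan $N_j$ from left to right. Keep the first point, and keep each later point whose distance from the last kept point is at least $2^{j+1}$. Let $\pi_j(a)$ be the last point of $N_j$ that is not after $a$. Then $\delta(\pi_{j+1}(a),\pi_j(a))<2^{j+1}$, and summing gives $\delta(\pi_j(a),a)<2^{j+1}$.

The fibers of $\pi_j$ are intervals, which we call the \emph{blocks} of level $j$. By monotonicity their diameters are less than $2^{j+1}$. If $\delta(a,b)<2^j$, then $a$ and $b$ lie in equal or adjacent blocks of level $j$. Indeed, otherwise two consecutive points of $N_j$ would lie between them, contrary to monotonicity.

Form a graph on $Y$ as follows. At each level $j\ge j_0$, join consecutive points of $N_j$ (edges of the first kind), and join each $u\in N_j-N_{j+1}$ to $\pi_{j+1}(u)$ (edges of the second kind). Give each edge its $\delta$-length, and draw the edges as arcs above the ordered set $Y$.

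No two arcs cross. An arc of the first kind at level $j$ has no point of $N_j$ strictly below it, so it crosses no arc of level $j$ or higher. An arc of the second kind at level $j$ has no point of $N_{j+1}$ strictly below it, so it crosses no arc of a higher level. Two arcs of the second kind at the same level either share their left endpoint or lie over different blocks of level $j+1$. Hence the graph is outerplanar.

Its path metric is at least $\delta$. Given $a<b$, choose $j$ with $2^{j-1}\le\delta(a,b)<2^j$. Then
\[
a=\pi_{j_0}(a),\ \dots,\ \pi_j(a),\ \pi_j(b),\ \dots,\ \pi_{j_0}(b)=b
\]
is a walk in the graph once repetitions are omitted. Its middle step has length at most $\delta(\pi_j(a),b)<3\cdot2^j$. Its total length is therefore less than $7\cdot2^j\le14\,\delta(a,b)$, and (F2) proves the first statement.

\emph{Two subspaces.} Let the space be $Y\cup Z$, where we may assume that $Y$ and $Z$ are disjoint and nonempty. For $z\in Z$, let $n(z)$ be a nearest point of $Y$ and put $r(z)=\delta(z,n(z))>0$. Draw $\theta$ uniformly from $[0,1)$. Let $R(z)$ be the smallest number of the form $2^{i+\theta}$, $i\in\Z$, that is at least $r(z)$. With this $i$, label $z$ by $(i,Q)$, where $Q$ is the leftmost block of $Y$ of level $i+2$ within distance $R(z)$ of $z$. The points with a given label form a \emph{cluster}. Since $2^i\le R(z)<2r(z)$, the cluster of $z$ has diameter $O(r(z))$.

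Let $z,z'\in Z$, with $r=r(z)\ge r(z')$ and $u=\delta(z,z')$. We claim that they lie in different clusters with probability $O(u/r)$. We may assume $u\le r/2$. First,
\[
P\big(R(z)\ne R(z')\big)\le\log_2\frac{r}{r(z')}\le\log_2\frac r{r-u}=O(u/r).
\]
Suppose next that $R(z)=R(z')=2^{i+\theta}$ but the labels differ. Then $R(z)$ lies between $\delta(z,Q)$ and $\delta(z',Q)$ for a block $Q$ of level $i+2$ that meets the open ball of radius $2^{i+1}$ around $z$ or $z'$. Each of these balls meets at most two such blocks. Also, $i$ has at most two possible values, because $R(z)\in[r,2r)$. Thus $R(z)$ lies in one of at most eight fixed intervals of length at most $u$. The density of $R(z)$ is at most $2/r$, and the claim follows.

Independently of $\theta$, draw trees $T_Y$ and $T_Z$ of stretch $C$ for $Y$ and $Z$. Place the points of each cluster $K$ in a separate copy of $T_Z$. Let $z_K$ be the first point of $K$, and join it to $n(z_K)\in T_Y$ by an edge of length $r(z_K)$. The result is a tree, and its distances are at least $\delta$ by the triangle inequality.

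Condition on $\theta$. A pair within $Y$, or within one cluster, has expected tree distance $O(\delta)$. For $z\in Z$ and $y\in Y$, the expected tree distance is $O(r(z)+\delta(z,y))=O(\delta(z,y))$. For $z,z'$ as above in different clusters it is $O(r+u)$, and this case has probability $O(\min(1,u/r))$. Averaging over $\theta$ completes the proof.
\end{proof}

The next lemma extracts a profile from a set metric. In a finite universe a set may be close to its complement, so we prove two versions at once. Let $B^*$ stand for $B$ throughout, or, if $\Omega$ is finite, for $\Omega-B$ throughout. Let $\delta^*(a,b)$ be the value of $d(A,B)$ when $|A|=a$, $|B|=b$, and the sets $A$ and $B^*$ are nested. In the first version $\delta^*$ is the size metric $\delta$. In the second we denote it by $\delta'$. Both are symmetric in $a$ and $b$. For $a\in\Gamma$ define
\[
\psi_a(t)=\sup\{d(A,A'):|A|=|A'|=a,\ |A-A'|\le t\},
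\]
where $t$ is first rounded up to an integer if $\Omega$ is discrete.

\begin{lem}\label{lem:structure}
Each $\psi_a$ is bounded, nondecreasing, and subadditive, with $\psi_a(0)=0$ and $|\psi_a-\psi_b|\le2\delta^*(a,b)$. If $|A|=a$, $|B|=b$, and $h^*=|A\triangle B^*|\le|\Omega|/2$, then
\begin{equation}\label{eq:three}
d(A,B)\le\delta^*(a,b)+\psi_a(h^*),\qquad\delta^*(a,b)\le3d(A,B),\qquad\psi_a(h^*)\le10\,d(A,B).
\end{equation}
\end{lem}

\begin{proof}
Clearly $\psi_a$ is nondecreasing and vanishes at $0$. It is subadditive because an exchange of elements can be carried out in two stages.

Let $A,A'$ have size $a$, and let $s$ be any finite size of a subset of $\Omega$. There are sets $S,S'$ of size $s$, nested with $A,A'$ respectively, such that $|S-S'|\le|A-A'|$. For $s<a$, delete equal amounts from $A-A'$ and $A'-A$, and once these are exhausted delete the same elements from both sets. For $s>a$, enlarge each set by elements of the other, and once they coincide add the same elements to both. Choose $s$ so that $S^*$ and $S'^*$ have size $b$. Passing through these two sets gives $\psi_a(t)\le\psi_b(t)+2\delta^*(a,b)$.

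Now let $A,B$ be as in the statement, and put $q=\min(|A-B^*|,|B^*-A|)$. Since $2q\le h^*\le|\Omega|-h^*$, at least one of $A\cap B^*$ and $\Omega-(A\cup B^*)$ has size at least $q$. Let $t\le q$, with $t$ an integer in the discrete case. We can then trade a part of $A\cap B^*$ of size $t$ for a part of $B^*-A$, or a part of $A-B^*$ of size $t$ for a part of $\Omega-(A\cup B^*)$. Either trade produces a set $A'$ of size $a$ with $|A-A'|=t$ and $d(A',B)=d(A,B)$. Thus $d(A,A')\le2d(A,B)$. As $d(A,A')$ depends only on $a$ and $t$, we obtain
\begin{equation}\label{eq:key}
\psi_a(q)\le2d(A,B).
\end{equation}
When $\Omega$ is infinite, applying this to two disjoint sets of size $a$ shows that $\sup\psi_a=\psi_a(a)<\infty$. When $\Omega$ is finite, boundedness is automatic.

Trading a part of $A-B^*$ of size $q$ for a part of $B^*-A$ turns $A$ into a set nested with $B^*$. Hence $|d(A,B)-\delta^*(a,b)|\le\psi_a(q)$. Together with Eq.~\ref{eq:key}, this gives the first two inequalities in Eq.~\ref{eq:three}.

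Finally, let $s=|B^*|$. Any two sets $A_1,A_2$ of size $a$ with $|A_1-A_2|\le|a-s|$ have a common subset or a common superset of size $s$. Therefore $\psi_a(|a-s|)\le2\delta^*(a,b)$. Since $h^*=2q+|a-s|$, subadditivity gives
\[
\psi_a(h^*)\le4d(A,B)+2\delta^*(a,b)\le10\,d(A,B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
The first statement follows from Lemma \ref{lem:structure} with $B^*=B$.

For the converse, put $e'(A,B)=\max\{e(A,B),e(B,A)\}$, so that $e\le e'\le3e$. Let $d(A,B)$ be the infimum of $\sum_ie'(A_{i-1},A_i)$ over all sequences $A=A_0,\dots,A_n=B$ of admissible sets. This is a metric with $d\le3e$. It is a set metric, because two pairs with the same three counts are related by a measure-preserving bijection of $\Omega$, up to null sets.

For the lower bound, let $a=|A|$ and $h=|A\triangle B|$. We may assume $h>0$. Given a sequence, put $a_i=|A_i|$, $h_i=|A_{i-1}\triangle A_i|$, and $s=\sum_i\delta(a_{i-1},a_i)\ge\delta(|A|,|B|)$. By Eq.~\ref{eq:growth},
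\[
\psi_{a_i}(h_i)\ge\frac{h_i}{h+h_i}\,\psi_{a_i}(h)\ge\frac{h_i}{h+h_i}\,\big(\psi_a(h)-2s\big)^+ .
\]
Since $\sum_ih_i\ge h$, we have $\sum_ih_i/(h+h_i)\ge1/2$. The cost of the sequence is therefore at least
\[
s+\tfrac12\big(\psi_a(h)-2s\big)^+=\max\{s,\psi_a(h)/2\}\ge e(A,B)/3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Theorem \ref{thm:log}]
Fix a finite family $X$ of sets, and keep in $\Gamma$ only the sizes that occur in $X$.

\emph{Infinite universe.} Apply Theorem \ref{thm:warp} to the profile of Theorem \ref{thm:class} and the $L^1$ metric $\rho(A,B)=|A\triangle B|$, and represent $A$ by the point $(|A|,A)$. If $\delta$ has stretch $\tau$, we obtain an $L^1$ metric $D$ on $X$ with
\begin{equation}\label{eq:infinite}
d/60\le D\le78\,\tau d .
\end{equation}
We can take $\tau=C$ in the monotone case by Lemma \ref{lem:chain}, and $\tau=C\log k$ in general by (F3).

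\emph{Finite universe.} Let $\Omega=\{1,\dots,N\}$ and $\Gamma^\pm=\Gamma\times\{+1,-1\}$. Associate with $(a,+1)$ the first $a$ elements of $\Omega$, and with $(a,-1)$ the last $a$ elements. The metric that $d$ induces on $\Gamma^\pm$ equals $\delta(a,b)$ when the signs agree and $\delta'(a,b)$ when they differ. By the two versions of Lemma \ref{lem:structure}, it forms a profile with the functions $\psi_{(a,\pm1)}=\psi_a$. The space $\Gamma^\pm$ is a union of two copies of $(\Gamma,\delta)$. So it has stretch $\tau=C$ in the monotone case by Lemma \ref{lem:chain}, and $\tau=C\log k$ in general by (F3).

Pick a uniformly random element of $\Omega$, and let $s(A)$ be $+1$ if it belongs to $A$ and $-1$ otherwise. With $h=|A\triangle B|$, we have $P(s(A)\ne s(B))=h/N$. If $s'$ is an independent copy of $s$, then
\[
\rho(A,B)=N\cdot P\big(s(A)s'(A)\ne s(B)s'(B)\big)=\frac{2h(N-h)}N
\]
is an $L^1$ metric. It satisfies $h^*\le\rho\le2h^*$, where $h^*=\min(h,N-h)$.

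Apply Theorem \ref{thm:warp} to $\Gamma^\pm$ and $(X,\rho)$. Represent $A$ by $((|A|,s(A)),A)$, and average the resulting metric over $s$. This gives an $L^1$ metric $D$ on $X$ with $\bar e/60\le D\le6\tau\bar e$, where, for $a=|A|$ and $b=|B|$,
\[
\bar e=\bar\delta+\psi_a(\rho(A,B)),\qquad\bar\delta=\Big(1-\frac hN\Big)\delta(a,b)+\frac hN\,\delta'(a,b).
\]

It remains to compare $\bar e$ with $d$. For the given pair, use the version of Lemma \ref{lem:structure} in which $|A\triangle B^*|=h^*$. The points $(a,+1)$ and $(a,-1)$ are at distance at most $\psi_a(N)$, so $|\delta(a,b)-\delta'(a,b)|\le\psi_a(N)$. By Eq.~\ref{eq:growth},
\[
|\bar\delta-\delta^*(a,b)|\le\frac{h^*}N\,\psi_a(N)\le2\psi_a(h^*),
\]
and this also holds when $h^*=0$. Now Eq.~\ref{eq:three} gives
\[
d\le\bar\delta+3\psi_a(h^*)\le3\bar e\qquad\text{and}\qquad\bar e\le\delta^*(a,b)+4\psi_a(h^*)\le43d .
\]
Hence $d/180\le D\le258\,\tau d$, which proves both upper bounds.

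\emph{Sharpness.} By (F4) there is a metric $\delta$ on $\{0,\dots,k\}$ with distortion at least $(\log k)/C$. Then $d(A,B)=\delta(|A|,|B|)$ is permutation-invariant on $\{0,1\}^k$ and contains an isometric copy of $\delta$. Adding a small multiple of $\mathbf 1_{A\ne B}$ gives an example that also separates points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vector}]
Write $\mathbf x=a\mathbf u$ and $\mathbf y=b\mathbf v$ with unit vectors $\mathbf u,\mathbf v$, fixing an arbitrary direction for the zero vector. Define
\[
\delta(a,b)=d(a\mathbf u,b\mathbf u),\qquad\delta'(a,b)=d(a\mathbf u,-b\mathbf u),\qquad\psi_a(t)=\sup_{\angle(\mathbf u,\mathbf u')\le t}d(a\mathbf u,a\mathbf u').
\]
Each $\psi_a$ is nondecreasing and vanishes at $0$, and it is subadditive because arcs of great circles can be subdivided. Passing through $b\mathbf u$ and $b\mathbf u'$, or through their negatives, gives $\psi_a\le\psi_b+2\min\{\delta(a,b),\delta'(a,b)\}$.

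Let $h=\angle(\mathbf u,\mathbf v)$ and $h^*=\min(h,\pi-h)$. Put $\delta^*=\delta$ if $h\le\pi/2$, and $\delta^*=\delta'$ otherwise. Since $\dim V\ge3$, we can rotate $\mathbf u$ continuously about the axis $\mathbf v$. This produces vectors $\mathbf u'$ at every angle in $[0,2h^*]$ from $\mathbf u$, all with $d(a\mathbf u',\mathbf y)=d(\mathbf x,\mathbf y)$. Hence $\psi_a(2h^*)\le2d(\mathbf x,\mathbf y)$, and the case $h=\pi/2$ shows that $\psi_a$ is bounded. Turning $\mathbf u$ into the nearer of $\pm\mathbf v$ gives $|d(\mathbf x,\mathbf y)-\delta^*(a,b)|\le\psi_a(h^*)$. Thus all three inequalities of Eq.~\ref{eq:three} hold.

Given a finite set of vectors, realize $\Gamma^\pm$ as the points $\pm a\mathbf u_0$ of a fixed line. Let $s(\mathbf x)$ be the sign of $\langle\mathbf g,\mathbf u\rangle$, where $\mathbf g$ is a standard Gaussian vector in the span of the directions that occur. Then $P(s(\mathbf x)\ne s(\mathbf y))=h/\pi$. The proof for a finite universe now applies unchanged with $N=\pi$.
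\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal} and Theorem \ref{thm:ontology}]
By (F1), the restriction of $\rho$ to four points $o,x,y,z$ is a sum of cuts, and we may assume that $o\notin S$ for every cut $S$. Take disjoint intervals of lengths $w_S$, and represent each point by the union of the intervals whose $S$ contains it. Then $o$ becomes the empty set, $\rho$ becomes the size of the symmetric difference, and $\rho_\Phi$ becomes the set metric. Thus $\rho_\Phi$ is a metric, and by Theorem \ref{thm:class},
\[
\rho_\Phi(x,y)\le\delta(a,b)+\psi_a(\rho(x,y))\le13\,\rho_\Phi(x,y).
\]

Suppose that $L=c_1(\rho)$ is finite. On a given finite subset, choose an $L^1$ metric $\rho'$ with $\rho/L\le\rho'\le\rho$. By Eq.~\ref{eq:growth}, $\psi_a(\rho')\le\psi_a(\rho)\le2L\,\psi_a(\rho')$. Apply Theorem \ref{thm:warp} to $\rho'$, with the stretch given by Lemma \ref{lem:chain}, and represent $x$ by $(\rho(x,o),x)$. This yields $c_1(\rho_\Phi)\le CL$.

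Theorem \ref{thm:ontology} is the case of the $L^1$ metric $\rho(F,G)=i(F\triangle G)$ with $o=\emptyset$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hash}]
Take $D$ from Theorem \ref{thm:main} and write it as in (F1). Select each cut $S$ independently with probability $1-\exp(-w_S/r)$, and let $g(A)$ record the side of every selected cut on which $A$ lies. Two sets collide exactly when no cut separating them is selected, which has probability $\exp(-D(A,B)/r)$. This kernel is an average of matrices of equivalence relations, so it is positive semidefinite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:charikar}]
If $g(A_0)\ne g(A_n)$, then $g(A_{i-1})\ne g(A_i)$ for some $i$. The union bound gives $\kappa\le\gamma$.

Suppose that $\kappa<\infty$. Let $d(A,B)$ be the infimum of $\sum_i\Delta(A_{i-1},A_i)$ over all sequences from $A$ to $B$. As in the proof of Theorem \ref{thm:class}, this is a set metric, and $\Delta/\kappa\le d\le\Delta$. Let $\delta$ be its size metric, and let $\tilde\delta(a,b)$ be the $\delta$-diameter of the set of sizes between $a$ and $b$, inclusive. Then $\tilde\delta$ is a monotone metric, and the monotonicity of $\Delta$ gives $\delta\le\tilde\delta\le\kappa\delta$.

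By Lemma \ref{lem:chain}, $\delta$ has stretch $C\kappa$ on every finite set of sizes. After rescaling, Eq.~\ref{eq:infinite} provides on each finite family an $L^1$ metric $D$ with $\Delta/(C\kappa^2)\le D\le\Delta\le1$. The scheme in the preceding proof, with $r=1$, separates a pair with probability $1-\exp(-D)$, which lies between $D/2$ and $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{The case $1<p<\infty$.} Each of the four statements implies that $d^p$ or $d_N^p$ is a squared Euclidean distance on every finite family. We show that neither is. Consider
\[
B_1=\{1,2\},\quad B_2=\{1,4\},\quad B_3=\{3,4\},\quad B_4=\{2,3\},\quad A=\{1,2,5\},
\]
and suppose that the points $z_1,\dots,z_4,z$ have squared distances given by $d^p$. The sides of the quadrilateral $z_1z_2z_3z_4$ have squared length $2^{1/p}$, and its diagonals have squared length $2\cdot2^{1/p}$. The sum of the squared sides minus the sum of the squared diagonals equals $\|z_1+z_3-z_2-z_4\|^2$, so this vector is zero. The diagonals thus have the same midpoint and the same length. By the parallelogram law,
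\[
\|z-z_1\|^2+\|z-z_3\|^2=\|z-z_2\|^2+\|z-z_4\|^2 .
\]
This says that $\|(1,0)\|_p+\|(3,2)\|_p=2\|(2,1)\|_p=\|(4,2)\|_p$, contrary to the strict convexity of the $p$-norm.

Now add the same $n$ new elements to all five sets. Then $n\,d_N^p\to d^p$ on these sets as $n\to\infty$. The squared Euclidean distances on five points form a closed cone, so $d_N^p$ lies outside it for large $n$.

\emph{The case $p\in\{1,\infty\}$.} Statement (1) follows from
\[
d^1(A,B)=|A\triangle B|,\qquad d^\infty(A,B)=\tfrac12|A\triangle B|+\tfrac12\big||A|-|B|\big| .
\]
Statement (4) implies (2) and (3), so it remains to give the hashing schemes. The empty set receives a hash value of its own. For nonempty sets, order $\mathbb N$ by independent uniform marks and hash a set to its first element \cite{Broder}. The collision probability is $|A\cap B|/|A\cup B|=1-d_N^1(A,B)$.

For $p=\infty$, write $a=|A|$ and $b=|B|$, and observe that
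\[
1-d_N^\infty(A,B)=\frac{\min(a,b)}{|A\cup B|}=\frac12\Big(1+\frac{|A\cap B|}{|A\cup B|}\Big)\cdot\varphi\big(|\log a-\log b|\big),\qquad\varphi(s)=\frac2{1+\exp(s)} .
\]
The first factor is the collision probability of the preceding scheme followed by a random assignment of fair bits to the elements. For the second factor we use random binning \cite{RR}. On $[0,\infty)$ we have $\varphi''\ge0$ and
\[
\varphi(s)=\int_0^\infty(1-s/w)^+\,w\,\varphi''(w)\,dw .
\]
Since $\varphi(0)=1$, the function $w\varphi''(w)$ is a probability density. Draw $w$ from it, and draw $U$ uniformly from $[0,1)$. The hash $\lfloor U+(\log|A|)/w\rfloor$ then has collision probability $\varphi(|\log a-\log b|)$. The pair formed by these two independent hashes has collision probability $1-d_N^\infty$.
\end{proof}

\end{document}
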